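\documentclass{article}
\usepackage{amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\noindent}
\newcommand{\fin}{\hfill$\blacksquare$}
\begin{document}
\title{\bf The Critical Decay Exponent for Periodicity of a Neuronal Recurrence Equation with Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuron with unbounded memory obeys $x(n)=\one[\theta-\sum_{j\ge1}a_jx(n-j)]$. For geometric coefficients, its output is known to be eventually periodic for almost every threshold $\theta$. We determine the decay exponent at which this can fail for general coefficients. We construct coefficients $0\le a_j\le\exp(-j^{1-o(1)})$ and an interval of thresholds on which the neuron, started from rest, is never eventually periodic. In the other direction, suppose that $|a_j|\le\exp(-j/(\log\log j)^{\beta})$ for large $j$, with $0<\beta<1/2$. Then, outside a set of thresholds of Hausdorff dimension zero, every initial history leads to one of finitely many cycles. Hence decay of order $\exp(-cj^{\alpha})$ guarantees eventual periodicity for almost every threshold if and only if $\alpha\ge1$, although exponential decay itself is not needed.
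\end{abstract}

\section{Introduction}
In the model of Caianiello and De Luca \cite{CL}, an isolated neuron decides whether to fire by comparing a weighted sum of its own past states with a threshold. With the sign convention of \cite{NS,CG}, the model is
\begin{equation}\label{eq:main}
x(n)=\one\,[\,\theta-u(n)\,],\qquad u(n)=\sum_{j\ge1}a_j\,x(n-j),\qquad n\ge0,
\end{equation}
where:
\begin{itemize}
\item $x(n)\in\{0,1\}$ tells whether the neuron fires at time $n$;
\item the terms $x(n)$ with $n<0$ form the initial history, and the neuron starts \emph{from rest} if they all vanish;
\item the real coefficients $a_j$ satisfy $\sum|a_j|<\infty$, a positive coefficient being inhibitory;
\item $\theta\in\mathbb R$ is the threshold;
\item $\one[y]$ equals $1$ for $y\ge0$ and $0$ otherwise.
\end{itemize}
When only finitely many coefficients are nonzero, the memory is bounded and every sequence is eventually periodic. One then asks for the lengths of cycles and transients, and for their bifurcations \cite{CTT,NT,Nd}.

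When the memory is unbounded, periodicity itself is in question. For $a_j=b^j$ with $0<b<1$, aperiodic sequences exist, but only for a negligible set of thresholds, and the firing rate is a devil's staircase \cite{NS,Ha,CG}. That analysis rests on a reduction to a map of an interval, which is not available for general coefficients. How fast must an arbitrary neuron forget in order to be eventually periodic for almost every threshold?

We answer this question up to a factor $j^{o(1)}$ in the exponent.
\begin{itemize}
\item There are coefficients with $0\le a_j\le\exp(-j\,e^{-C(\log j)^{2/3}})$ for large $j$, and an interval of thresholds, such that the sequence generated from rest is not eventually periodic for any threshold in the interval (Theorem \ref{th:neg}).
\item If $|a_j|\le\exp(-j/(\log\log j)^\beta)$ for large $j$, with $0<\beta<1/2$, then for all thresholds outside a set of Hausdorff dimension zero, every history leads to one of finitely many cycles (Theorem \ref{th:pos}).
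\end{itemize}
Both results come from one observation. A small coefficient can affect $x(n)$ only if $u(n)$ is very close to $\theta$. To use its remote past, the neuron must therefore reproduce many digits of $\theta$, and it must do so at many instants. The first result builds a neuron which achieves this. The second limits the number of thresholds for which a convolution can do so.

Section 2 recalls earlier work and Section 3 contains two preliminary lemmas. We construct the aperiodic equation in Section 4 and follow its dynamics in Section 5. Section 6 gives the periodicity theorem and Section 7 concludes. The proofs are in the Appendix.

\section{Previous Results}
{\bf Case 1:} bounded memory.\\
Cosnard, Tchuente and Tindo \cite{CTT} obtained long cycles by interleaving sequences, and Ndoundam and Tchuente \cite{NT} obtained long transients. Ndoundam \cite{Nd} perturbed the coefficients and the threshold so as to remove the prime factors of a period one after another; Eb\'el\'e and Ndoundam \cite{EN} considered all initial configurations. We keep two ideas from these papers: interleaved subsequences, and small coefficients which act only when the main sum meets the threshold. More recently, such equations have been programmed to run circuits and recursions \cite{Jo,MJV,DMM}. The use of Sidon sets to keep different connections on different delays appears in Magen, Joshi and Vardi \cite{MJV}.

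\medskip\noindent
{\bf Case 2:} unbounded memory and geometric coefficients.\\
The devil's staircase was studied by Nagumo and Sato \cite{NS}, Hata \cite{Ha}, and Cosnard and Goles \cite{CG}. For the associated interval map, Laurent and Nogueira \cite{LN} proved that the parameters with irrational rotation number form a set of Hausdorff dimension zero.

\medskip\noindent
{\bf Case 3:} piecewise contractions.\\
Periodicity for typical parameters is known for piecewise contractions of the interval \cite{NPR,Ga} and, under various hypotheses, in higher dimension \cite{GP,JL}. For Equation (\ref{eq:main}), this setting corresponds to exponential decay. Indeed, suppose that appending a state contracts a bounded metric on histories by a fixed factor, and that $u$ is Lipschitz. Two histories which differ only at delay $j$ are then exponentially close, so $|a_j|$ decays exponentially. Our concern is with slower decay.

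\section{Preliminaries}
We use natural logarithms unless a base is shown, and we put $a_j=0$ for $j\le0$.

\begin{definition}
A \emph{weak orbit} at $\theta$ is a sequence $x\in\{0,1\}^{\Z}$ such that, for every $n\in\Z$, we have $u(n)\le\theta$ if $x(n)=1$ and $u(n)\ge\theta$ if $x(n)=0$. The threshold $\theta$ is \emph{critical} if some weak orbit at $\theta$ has $u(0)=\theta$. We denote by $E$ the set of critical thresholds.
\end{definition}

The next lemma is the symbolic form of a standard fact about piecewise contractions \cite{CGMU}. It says that the set of cycles can change only at points of $E$.

\begin{lemma}\label{l:regular}
The set $E$ is compact. If $\theta\notin E$, the weak orbits at $\theta$ are periodic and finite in number. Moreover, there are an integer $n_0$ and a neighborhood of $\theta$ such that, for each threshold in this neighborhood, these weak orbits solve (\ref{eq:main}), and every solution of (\ref{eq:main}) agrees with one of them from time $n_0$ on.
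\end{lemma}

\begin{notation}
A \emph{box} is a set $\Omega=\prod_{i=1}^d\{0,\dots,m_i-1\}$ with $d\ge1$. We put $M=\prod m_i$ and $S=\sum m_i$, so that $2M\le2^S$. A \emph{field} is a function $Y$ on $\Omega$, and a \emph{kernel} is a function $\kappa$ on $\Omega-\Omega$. We write
\[
(\kappa*Y)(t)=\sum_{s\in\Omega}\kappa(t-s)Y(s)\quad(t\in\Omega),\qquad \langle Y\rangle=\sum_{s\in\Omega}Y(s).
\]
\end{notation}

The following lemma stores a long number in a box so that one kernel reads the whole number at every point of the box. Its proof uses finite differences, as in the Prouhet--Tarry--Escott problem.

\begin{lemma}\label{l:code}
Let $q=\lceil M/S\rceil$. There is an integer kernel $A$ with $|A|\le2^q4^S$ and the following property. For every integer $D$ with $0\le D<2^q$, some integer field $V$ with $|V|<4^S$ satisfies $(A*V)(t)=D$ for all $t\in\Omega$.
\end{lemma}

\section{Construction of the neuronal recurrence equation}
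The coefficients are arranged in levels $l=l_0,l_0+1,\dots$, where $l_0$ is a sufficiently large fixed integer. Each level searches for a block of digits of the threshold and stores it by Lemma \ref{l:code}. It then subtracts the stored number from the threshold on a periodic set of instants which it has left free. On these instants the neuron starts again from rest, with a much smaller threshold, and the next level takes over. This nesting of periodic sets is that of Toeplitz sequences \cite{JK}.

\subsection{Frames}
We place boxes on the time axis by using digits without carries, as in Behrend's construction \cite{Be}. Start from $\Omega_{l_0-1}=\{0\}\subset\Z$, $P_{l_0-1}=1$ and $\phi_{l_0-1}=0$. For $l\ge l_0$, put
\begin{gather*}
N=3^l,\qquad R=2^{l(l+1)},\qquad B_l=320N^3R,\qquad P_l=B_lP_{l-1},\\
\chi(y)=\sum_{i=0}^{l-1}y_i2^{(l+1)i}\quad(y\in\Z^l),\qquad \Pi=\chi\bigl(\{0,\dots,2^l-1\}^l\bigr)\subset[0,R/2),\\
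\Omega_l=\Omega_{l-1}\times\{0,\dots,2^l-1\}^l,\qquad \phi_l(t,y)=\phi_{l-1}(t)+40P_{l-1}\chi(y).
\end{gather*}
The maps $\phi_l$ are linear. Let $M_l,S_l$ be the parameters of the box $\Omega_l$, and let
\[
J_l=\phi_l(\Omega_l-\Omega_l)+P_l\Z .
\]
Since $2^{l^2}\le B_l\le2^{l^2+7l}$, we have
\begin{equation}\label{eq:sizes}
\begin{gathered}
M_l=2^{l^2}M_{l-1},\qquad S_{l-1}\le l2^l,\\
M_l\le P_l\le2^{7l^2}M_l,\qquad P_l\le2^{l^3},\qquad B_{l+1}\le2^{l^3}.
\end{gathered}
\end{equation}

\begin{lemma}\label{l:geom}
We have $\phi_l(\Omega_l)\subset[0,P_l)$. Each element of $J_l$ has a unique expression $\phi_l(v)+fP_l$ with $v\in\Omega_l-\Omega_l$ and $f\in\Z$. Moreover, $J_l$ consists of those elements $\phi_{l-1}(v)+fP_{l-1}$ of $J_{l-1}$ for which $f\in40(\Pi-\Pi)+B_l\Z$.
\end{lemma}

When we discuss level $l$, the symbols $\Omega,M,S$ stand for $\Omega_{l-1},M_{l-1},S_{l-1}$. This level works on the instants
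\[
\tau+\nu P_{l-1}+\phi_{l-1}(t),\qquad\nu\in\Z,\ t\in\Omega,
\]
where $\tau$ is its starting time. The instants with a given $\nu$ form \emph{frame} $\nu$. The frames $cB_l,\dots,(c+1)B_l-1$ form \emph{round} $c$.

Put $p=l^3$ and $h=p+2S+2$, so that $8h+8<N$. Put $\rho_i=2Ni^2+i$ for $1\le i\le N$. The role of a frame depends on its residue in $[0,B_l)$:
\begin{itemize}
\item $0$, $1$ and $4$ are the \emph{clock} frames;
\item $12+40R\rho_i$, for $1\le i\le8h+8$, are the \emph{tracks};
\item $12+40(R\rho_N+y)$, for $y\in\Pi$, are the \emph{free} frames.
\end{itemize}
These frames are \emph{active}, and all the others are \emph{idle}. In each round the clock frames come first and the free frames come after all the tracks. A \emph{link} is a pair of residues $(\mu,\nu)$, where $\mu$ is a track or a free frame, and $\nu\ne\mu$ is a track or the frame $0$.

\begin{lemma}\label{l:layout}
Consider frames in $[0,B_l)$, and take differences modulo $B_l$.

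(a) If $(\mu,\nu)$ is a link, then $\mu-\nu$ has no other expression as a difference of two active frames.

(b) For each idle frame $\mu$, there is a clock frame $\nu<\mu$ such that $\mu-\nu$ is not a difference of two active frames.

(c) If two distinct active frames differ by an element of $40(\Pi-\Pi)$, then both are free.
\end{lemma}

\subsection{Scales}
Put $\eta_{l_0-1}=1$ and
\[
q_l=\lceil M_{l-1}/S_{l-1}\rceil,\qquad\eta_l=2^{-q_l}\eta_{l-1}.
\]
Level $l$ will determine the threshold to precision $\eta_l$. Its logical operations use a larger scale $\gamma_l>0$, to which we attach
\[
\Lambda_l=2^{3l^3}\gamma_l,\qquad\omega_l=\sum_{i\ge l}2^{5i^3}\gamma_i .
\]

\begin{lemma}\label{l:scales}
The numbers $\gamma_l$ can be chosen so that, for all $l\ge l_0$,
\begin{equation}\label{eq:scales}
32^{S_{l-1}}\eta_{l-1}+\omega_{l+1}\le\gamma_l/4,\qquad\omega_{l+2}\le\eta_l/4,
\end{equation}
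and so that $\omega_l\le2\eta_{l-1}^{3/8}$ for $l\ge l_0+2$.
\end{lemma}

\subsection{Tracks}
In each round, a track carries a Boolean field on $\Omega$. A \emph{form} is a constant plus a sum of convolutions $\kappa_Y*Y$ over tracks $Y$. The expressions $Y(t)$, $\langle Y\rangle$ and $\sum_{s<t}Y(s)$ are forms, where $<$ is the lexicographic order. The last one is a convolution because this order is invariant under translation.

We attach a form $\mathcal L_Y$ to each track $Y$. The track will be updated by $Y=\one[r-\mathcal L_Y-e]$, where $r\in[0,\eta_{l-1})$ is the part of the threshold which is still unknown and $e$ is an error. If $Q$ is a form with integer values, we write
\[
Y\leftarrow Q\qquad\text{for}\qquad\mathcal L_Y=\gamma_l\,(\tfrac12-Q).
\]
The intended meaning is that $Y(t)=1$ exactly when $Q(t)\ge1$.

Among the tracks are $W_0,\dots,W_{h-1}$. Their bits $W_i(t)$, ordered lexicographically by $(i,t)$ with the least significant first, form a binary counter. The first $p$ of these tracks only make the counter wait between two tests. The others encode a guess $\Psi$ for $r$. With the kernel $A$ of Lemma \ref{l:code}, put
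\[
V=\sum_{i=0}^{2S-1}2^iW_{p+1+i}-4^SW_{h-1},\qquad
\Psi=\eta_l\Bigl(A*V+\tfrac12\langle W_p\rangle-\tfrac14\Bigr).
\]
Every integer field with values in $[-4^S,4^S)$ occurs as $V$. For all contents of the counter,
\begin{equation}\label{eq:psi}
|\Psi(t)|\le2M16^S\eta_{l-1}\le\gamma_l/4,\qquad\Psi(t)-\Psi(t')\in\eta_l\Z .
\end{equation}

The tracks come in $4h+4$ consecutive pairs. If $Y$ is the first track of a pair, the second is $\overline Y\leftarrow1-Y$, and two bars cancel. The first tracks of the pairs are, in order:
\begin{enumerate}
\item $\overline W_i\leftarrow1-W_i^+$ for $0\le i<h$, and $\overline Z\leftarrow1-Z^+$. The tracks $W_i^+$ and $Z^+$ come later in the list, so their values in the preceding round are read.
\item Two \emph{comparators} $G_0$ and $G_1$, with
\[
\mathcal L_{G_b}=\Psi+\tfrac34b\,\eta_l+\gamma_l\sum_{i<p}\langle W_i\rangle .
\]
\item The \emph{stop flag} $Z^+\leftarrow2MZ+\langle G_0\rangle-\langle G_1\rangle-M+1$.
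\item The carries $C_i\leftarrow1-Z^+-\sum_{i'<i}\langle\overline W_{i'}\rangle-\sum_{s<t}\overline W_i(s)$, for $0\le i<h$.
\item $U_i\leftarrow W_i+C_i-1$ and then $W_i^+\leftarrow W_i+C_i-2U_i$, for $0\le i<h$.
\end{enumerate}
To every free frame we attach the form
\begin{equation}\label{eq:free}
\mathcal L=\Psi+\gamma_l(1-Z^+)-\Lambda_{l+1}.
\end{equation}
The constants and the kernel values of all these forms are at most $2M\gamma_l$ in absolute value.

\subsection{Coefficients}
A frame with form $\mathcal L$ is to receive the inhibition $\Lambda_l+\mathcal L$. We first rewrite this expression with nonnegative kernels.

For a negation of a track $Y$, it equals $(\Lambda_l-\gamma_l/2)+\gamma_lY$, and no change is needed. Every other form reads only earlier pairs of the same round. For each earlier pair, add $2M\gamma_l$ to the kernels of both its tracks, and subtract $2M^2\gamma_l$ from the constant. The value is unchanged whenever the two tracks are complementary. Since $\Lambda_l\ge(N+2)M^2\gamma_l$, all the resulting constants and kernel values lie in $[0,2\Lambda_l]$. Finally, frame $0$ will be identically $1$, so we obtain a constant $c'$ by reading that frame through the constant kernel $c'/M$.

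Each link $(\mu,\nu)$ now has a kernel, possibly zero, through which $\mu$ reads $\nu$. For $1\le f<B_l$, with congruences modulo $B_l$, define
\[
\kappa_f=\begin{cases}
\text{the kernel of }(\mu,\nu),&\text{if $f\equiv\mu-\nu$ for a link $(\mu,\nu)$,}\\
0,&\text{if $f$ is any other difference of active frames,}\\
2\Lambda_l,&\text{otherwise.}
\end{cases}
\]
Put $a^{(l)}_j=\kappa_f(v)$ if $j=\phi_{l-1}(v)+fP_{l-1}$ with $v\in\Omega-\Omega$ and $1\le f<B_l$. Put $a^{(l)}_j=0$ for all other $j$. These definitions are unambiguous by Lemmas \ref{l:geom} and \ref{l:layout}(a). The coefficients of our equation are
\begin{equation}\label{eq:coef}
a_j=\sum_{l\ge l_0}a_j^{(l)}.
\end{equation}

\begin{lemma}\label{l:coef}
The sequence $a^{(l)}$ is nonnegative and supported in $(J_{l-1}\setminus J_l)\cap[1,P_l)$. We have $\sum_{i\ge l}\sum_ja_j^{(i)}\le\omega_l$. There is a constant $C$ such that
\begin{equation}\label{eq:decay}
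0\le a_j\le\exp\bigl(-j\,e^{-C(\log j)^{2/3}}\bigr)\qquad\text{for all large }j.
\end{equation}
\end{lemma}

\section{Dynamical behavior of the neuronal recurrence equation}
Fix $\theta\in[\Lambda_{l_0},\Lambda_{l_0}+1)$. Let $x$ be generated from rest by (\ref{eq:main}) with the coefficients (\ref{eq:coef}). We establish the following property by induction on $l$.

\medskip\noindent
$(H_l)$ \emph{There are $\tau_l\ge0$ and $r_l\in[0,\eta_l)$ such that the set $F_l=\tau_l+\phi_l(\Omega_l)+P_l\Z$ satisfies}
\begin{align*}
x(n)&=0&&(n\in F_l,\ n<\tau_l),\\
\sum_{n'\notin F_l}a_{n-n'}\,x(n')&=\theta-\Lambda_{l+1}-r_l&&(n\in F_l,\ n\ge\tau_l).
\end{align*}
Property $(H_{l_0-1})$ holds with $\tau_{l_0-1}=0$ and $F_{l_0-1}=\Z$. From now on we assume $(H_{l-1})$, and we write
\[
r=r_{l-1},\qquad X_\nu(t)=x\bigl(\tau_{l-1}+\nu P_{l-1}+\phi_{l-1}(t)\bigr).
\]
Then $X_\nu=0$ for $\nu<0$. Two instants of $F_{l-1}$ differ by an element of $J_{l-1}$, where the levels below $l$ vanish. Lemmas \ref{l:geom} and \ref{l:coef} therefore give, for $\nu\ge0$,
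\begin{equation}\label{eq:field}
X_\nu=\one\Bigl[\Lambda_l+r-\sum_{f=1}^{B_l-1}\kappa_f*X_{\nu-f}-e_\nu\Bigr],\qquad0\le e_\nu\le\omega_{l+1}.
\end{equation}
Here $e_\nu$ is the contribution of the instants of $F_{l-1}$ through the levels above $l$.

\begin{lemma}\label{l:clock}
For $\nu\ge0$, the following statements hold.

(a) Clock frames are identically $1$ and idle frames are identically $0$.

(b) At a track or free frame with form $\mathcal L$, the sum over $f$ in (\ref{eq:field}) equals $\Lambda_l+\mathcal L$. A track defined by $Y\leftarrow Q$ has $Y(t)=1$ exactly when $Q(t)\ge1$.

(c) At a track, only occurrences of that same track contribute to $e_\nu$. At a free frame, only free frames contribute to $e_\nu$.
\end{lemma}

\subsection{Transient Phase}
The counter runs through the possible guesses until the comparators accept one. The coefficients of level $l+1$ are too large to be ignored in this comparison. The waiting time between two tests is what removes their effect.

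\begin{lemma}\label{l:search}
There is a round $c^*\ge0$ such that $Z^+=0$ in all earlier rounds and $Z^+=1$ in round $c^*$. In that round, $\Psi$ is constant on $\Omega$ and $0\le r-\Psi<\eta_l$.
\end{lemma}

\subsection{Stationary Phase}
After acceptance the guess is kept forever, and the free frames are released.

\begin{lemma}\label{l:next}
From round $c^*$ on, $Z^+=1$ and the counter does not change. Property $(H_l)$ holds with $r_l=r-\Psi$, where $F_l$ is the union of the free frames.
\end{lemma}

We can now state the first main result.

\begin{theorem}\label{th:neg}
There are nonnegative coefficients satisfying (\ref{eq:decay}), and an interval $I$ of length $1$, such that for every $\theta\in I$:
\begin{itemize}
\item the sequence generated from rest by (\ref{eq:main}) is not eventually periodic, and consequently $\theta$ is critical;
\item this sequence determines the threshold, through $\theta=\sup\{u(n):x(n)=1\}$.
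\end{itemize}
\end{theorem}

\section{Periodicity under almost exponential decay}
In this section the coefficients have arbitrary signs. We suppose that, for some $\beta$ with $0<\beta<1/2$,
\begin{equation}\label{eq:fast}
|a_j|\le\exp\bigl(-j/(\log\log j)^\beta\bigr)\qquad\text{for all large }j.
\end{equation}
Fix $\beta'\in(\beta,1/2)$ and put $\varepsilon_L=\exp(-L/(\log\log L)^{\beta'})$. For large $j$, the numbers $\varepsilon_j$ decrease and $|a_j|\le j^{-2}\varepsilon_j$. Hence $\sum_{j>L}|a_j|\le\varepsilon_L$ for large $L$.

\begin{definition}
For a binary word $w=w(0)\dots w(2L-1)$ and $L\le n<2L$, put $u_L(w,n)=\sum_{j=1}^La_jw(n-j)$. A threshold $\theta$ is \emph{$L$-crowded} if there is a word $w$ such that $|u_L(w,n)-\theta|\le2\varepsilon_L$ for at least $L/\log L$ values of $n$.
\end{definition}

The next proposition is the place where the linearity of $u$ is used.

\begin{proposition}\label{p:crowded}
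Let $L$ be large and $K=\lfloor\log\log L\rfloor$. The $L$-crowded thresholds can be covered by $\exp\bigl(O(L\log^2K/\sqrt K)\bigr)$ intervals of length $2^{K+4}\varepsilon_L$.
\end{proposition}

At thresholds which are not crowded, the weak orbits contain few words. This leaves few possible values for a critical threshold.

\begin{proposition}\label{p:sparse}
Let $L_0$ be a large power of $2$. The critical thresholds which are not $L$-crowded for any power of two $L\ge L_0$ form a set of Hausdorff dimension zero.
\end{proposition}

The second main result follows.

\begin{theorem}\label{th:pos}
If the real coefficients $a_j$ satisfy (\ref{eq:fast}) with $0<\beta<1/2$, then the compact set $E$ has Hausdorff dimension zero. Consequently:
\begin{itemize}
\item for $\theta\notin E$, every history leads, after a uniformly bounded transient, to one of finitely many cycles, and the set of cycles is locally constant in $\theta$;
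\item for each fixed history, outside a set of thresholds of Hausdorff dimension zero, the firing rate exists, is rational, and is locally constant in $\theta$.
\end{itemize}
\end{theorem}

The coefficients of Theorem \ref{th:neg} are $O(\exp(-cj^\alpha))$ for all $c>0$ and $\alpha<1$. For $\alpha\ge1$, such a bound implies (\ref{eq:fast}). We obtain the critical exponent.

\begin{corollary}
Let $c,\alpha>0$. The following assertion is true if and only if $\alpha\ge1$: whenever $|a_j|=O(\exp(-cj^\alpha))$, the sequence generated from rest by (\ref{eq:main}) is eventually periodic for almost every $\theta$.
\end{corollary}

\begin{remark}
These results differ from earlier work in the following respects.
\begin{itemize}
\item In \cite{Nd,EN}, a finite chain of bifurcations is produced by changing the coefficients and the threshold. In Theorem \ref{th:neg}, the coefficients are fixed and every point of an interval is critical.
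\item Theorem \ref{th:neg} uses the inhibitory equation of \cite{NS,CG} with a different sequence of coefficients. It needs no external input and no information in the initial history.
\item Theorem \ref{th:pos} needs no condition of sign or monotonicity. It allows decay slower than every exponential, which lies outside the setting of Case 3 of Section 2.
\end{itemize}
\end{remark}

\section{Conclusion}
Among the decay rates $\exp(-cj^\alpha)$, eventual periodicity for almost every threshold is guaranteed exactly when $\alpha\ge1$. More precisely, write the bound on the coefficients as $\exp(-j/g(j))$. The guarantee holds for $g(j)=(\log\log j)^\beta$ with $\beta<1/2$. It fails, on a whole interval of thresholds, for $g(j)=e^{C(\log j)^{2/3}}$ with a suitable constant $C$. We have not determined what happens between these two functions. Nor do we know whether Theorem \ref{th:neg} holds with decreasing coefficients.

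\appendix
\section*{Appendix}

\pf{Lemma \ref{l:regular}}
The sum $u(0)$ is a continuous function on the compact space $\{0,1\}^\Z$. The pairs $(\theta,x)$ such that $x$ is a weak orbit at $\theta$ form a closed set, invariant under shifts of $x$. Hence $E$ is compact.

Let $\theta\notin E$. By compactness there is $\delta>0$ such that $|u(n)-\theta|\ge2\delta$ for all weak orbits at $\theta$ and all $n$. These weak orbits solve (\ref{eq:main}) for every threshold within $\delta$ of $\theta$. If $\sum_{j>L}|a_j|<\delta$, they also satisfy
\begin{equation}\label{eq:trunc}
x(n)=\one\Bigl[\theta-\sum_{j=1}^La_jx(n-j)\Bigr]
\end{equation}
for all $n\in\Z$. A two-sided orbit of a map on a finite set is periodic. So the weak orbits are periodic, and there are at most $2^L$ of them.

We claim that there is $n_0$ with the following property. In every solution of (\ref{eq:main}) whose threshold is within $1/n_0$ of $\theta$, each block $x(n-L)\dots x(n)$ with $n\ge n_0$ occurs in a weak orbit at $\theta$. Otherwise, take counterexamples with $n_0\to\infty$, shift the offending blocks to the origin, and pass to a convergent subsequence. The limit is a weak orbit at $\theta$ which contains an offending block, a contradiction. Thus, from time $n_0$ on, the solution follows (\ref{eq:trunc}) from a block of a weak orbit, and it agrees with that orbit.\fin

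\pf{Lemma \ref{l:code}}
The sum of the coordinates takes at most $S$ values on $\Omega$. So there are $q$ distinct points $\lambda^0,\dots,\lambda^{q-1}\in\Omega$ with the same sum. For $\lambda\in\Omega$, put
\[
A_\lambda(v)=\prod_{i=1}^d\binom{v_i}{\lambda_i},\qquad V_\lambda(s)=\prod_{i=1}^d(-1)^{s_i}\binom{\lambda_i}{s_i},
\]
where the binomial coefficients in $A_\lambda$ are polynomials in $v_i$. On their domains, $|A_\lambda|\le4^S$ and $|V_\lambda|\le2^S$.

Convolution with $V_\lambda$ takes $\lambda_i$ backward differences in the $i$-th variable, for each $i$. Hence $A_\lambda*V_\lambda=1$ on $\Omega$, and $A_{\lambda'}*V_\lambda=0$ as soon as $\lambda_i>\lambda_i'$ for some $i$. Such an index exists when $\lambda\ne\lambda'$ have the same sum.

Take $A=\sum_{b<q}2^bA_{\lambda^b}$. If $D=\sum_{b<q}D_b2^b$ in binary, take $V=\sum_{b<q}D_bV_{\lambda^b}$. Then $A*V=D$, $|A|\le2^q4^S$ and $|V|\le M2^S<4^S$.\fin

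\pf{Lemma \ref{l:geom}}
The first two assertions are trivial for $l=l_0-1$. By induction, $0\le\phi_l<(1+20R)P_{l-1}\le P_l$ on $\Omega_l$. We also have
\[
\phi_l(v,y)+fP_l=\phi_{l-1}(v)+\bigl(40\chi(y)+fB_l\bigr)P_{l-1},
\]
which gives the description of $J_l$. By induction, this number determines $v$ and $40\chi(y)+fB_l$. Since $|40\chi(y)|<20R<B_l/2$, it determines $f$ and $\chi(y)$. Finally, $\chi(y)$ determines $y$, because two possible values of a digit $y_i$ differ by less than the base $2^{l+1}$.\fin

\pf{Lemma \ref{l:layout}}
Modulo $40$, the active frames lie in $\{0,1,4,12\}$. The nonzero differences of these residues are $\pm1,\pm3,\pm4,\pm8,\pm11,\pm12$, and each occurs once.

(a) Let $\mu-\nu\equiv\mu'-\nu'$ with $\mu',\nu'$ active. If $\nu=0$, the difference is $12$ modulo $40$, so $\nu'=0$ and $\mu'=\mu$.

If $\nu$ is a track, then $\mu'$ and $\nu'$ are distinct and congruent modulo $40$. So neither is a clock frame. Write $\mu,\nu,\mu',\nu'$ in the form $12+40(R\rho_i+y)$, with respective data $(i,y)$, $(j,0)$, $(i',y')$, $(j',y'')$. Here $i\ne j$, and
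\[
R(\rho_i-\rho_j-\rho_{i'}+\rho_{j'})+(y-y'+y'')\equiv0\pmod{8N^3R}.
\]
The second parenthesis is less than $R$ in absolute value, so it vanishes. The first is less than $6N^3$ in absolute value, so it vanishes too. Reducing it modulo $2N$ gives $i-j=i'-j'\ne0$. It follows that $i^2-j^2=i'^2-j'^2$, and then that $j=j'$. Hence $\nu'=\nu$ and $\mu'=\mu$.

(b) For $\mu=2$ or $3$, take $\nu=\mu-2$. Let $\mu\ge5$, and suppose that $\mu$, $\mu-1$ and $\mu-4$ are all differences of active frames. The first two conditions give $\mu\equiv-11,-3,0,1,4$ or $12$ modulo $40$. The third excludes $-11$ and $-3$.

A difference congruent to $-1$, $1$ or $4$ modulo $40$ comes from two clock frames. It therefore equals $-1$, $1$ or $4$ modulo $B_l$. Applied to $\mu-1$ or to $\mu$, this excludes the residues $0$, $1$ and $4$. A difference congruent to $12$ is an active frame minus the frame $0$. So $\mu$ is active.

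(c) The two frames are congruent modulo $40$, so neither is a clock frame. If one were a track, they would form a link in some order. Their difference is also a difference of two free frames, which contradicts (a).\fin

\pf{Lemma \ref{l:scales}}
For $l>l_0$, Equation (\ref{eq:sizes}) gives
\[
q_l\ge\frac{2^{(l-1)^2}M_{l-2}}{l2^l}\ge2^{l^2/2}M_{l-2},\qquad\log_2\frac1{\eta_{l-1}}=\sum_{i=l_0}^{l-1}q_i\le2M_{l-2}.
\]
Hence $\eta_l\le\eta_{l-1}^4$ and $\log_2(1/\eta_l)\ge2^{l^2/2}$.

For $l\ge l_0+2$, take $\gamma_l=\eta_{l-1}^{1/2}$. Since $l_0$ is large,
\[
\gamma_{l+1}\le\gamma_l^4,\qquad2^{5l^3}\gamma_l\le\gamma_l^{3/4},\qquad32^{S_{l-1}}\gamma_l\le1/8 .
\]
Thus $\omega_l\le2\gamma_l^{3/4}=2\eta_{l-1}^{3/8}$, and
\[
32^{S_{l-1}}\eta_{l-1}+\omega_{l+1}\le\gamma_l/8+2\gamma_l^3\le\gamma_l/4 .
\]
For every $l\ge l_0$, we get $\omega_{l+2}\le2\eta_{l+1}^{3/8}\le2\eta_{l+1}^{1/8}\eta_l\le\eta_l/4$.

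None of these estimates involves $\gamma_{l_0+1}$ or $\gamma_{l_0}$. We choose these two numbers, in this order, large enough for the first inequality of (\ref{eq:scales}).\fin

\pf{Lemma \ref{l:coef}}
Since $|\phi_{l-1}(v)|<P_{l-1}$, the support lies in $J_{l-1}\cap[1,P_l)$. An integer $f\in40(\Pi-\Pi)+B_l\Z$ is a difference of free frames, so $\kappa_f=0$ by Lemma \ref{l:layout}(a). By Lemma \ref{l:geom}, the support avoids $J_l$. Moreover, $\sum_ja_j^{(l)}\le2\Lambda_lP_l\le2^{5l^3}\gamma_l$.

Let $j$ be large, and choose $l$ with $P_{l-1}\le j<P_l$. Only the levels $i\ge l$ contribute to $a_j$. So
\[
a_j\le\omega_l\le2\cdot2^{-3q_{l-1}/8},\qquad q_{l-1}\ge\frac{M_{l-2}}{l2^l}\ge2^{-10l^2}P_l>2^{-10l^2}j .
\]
Finally, $\log_2j\ge\sum_{i=l_0}^{l-1}i^2\ge l^3/4$ for large $l$. Hence $l^2=O((\log j)^{2/3})$, which gives (\ref{eq:decay}).\fin

\pf{Lemma \ref{l:clock}}
By (\ref{eq:scales}), both $r$ and $e_\nu$ lie in $[0,\gamma_l/4]$.

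(a) We use induction on $\nu$. Let $\nu$ be a clock frame. Earlier idle frames are zero. If $\nu-f$ is active, then $f$ is a difference of active frames, and by Lemma \ref{l:layout}(a) it is not the difference of a link. So $\kappa_f=0$. Thus $X_\nu=\one[\Lambda_l+r-e_\nu]=1$.

Let $\nu$ be idle. By Lemma \ref{l:layout}(b), an earlier clock frame of the same round contributes $2\Lambda_lM>\Lambda_l+r$ to the sum. All other contributions are nonnegative, so $X_\nu=0$.

(b) By (a) and Lemma \ref{l:layout}(a), the sum consists exactly of the contributions of the links into the frame. We use induction on $\nu$ again. The earlier complete pairs of the round are complementary, so the rewriting of Section 4.4 preserves the value $\Lambda_l+\mathcal L$. For $Y\leftarrow Q$, we get
\[
Y=\one\bigl[r-e_\nu+\gamma_l(Q-\tfrac12)\bigr].
\]
Since $|r-e_\nu|\le\gamma_l/4$, this equals $1$ exactly where $Q\ge1$.

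(c) The levels above $l$ are supported in $J_l$. By Lemma \ref{l:geom}, they connect only frames which differ by an element of $40(\Pi-\Pi)+B_l\Z$. Idle frames are zero, so Lemma \ref{l:layout}(c) gives the result.\fin

\pf{Lemma \ref{l:search}}
By Lemma \ref{l:clock}(b), the tracks $W_i$ and $Z$ copy $W_i^+$ and $Z^+$ from the preceding round. In round $0$ they vanish. Call a round \emph{accepting} if $G_0=1$ and $G_1=0$ on all of $\Omega$. By induction, the stop flag is constant on $\Omega$ in each round. It equals $1$ exactly when $Z=1$ or the round is accepting.

The carry $C_i(t)$ equals $1$ exactly when $Z^+=0$ and all less significant bits of the counter equal $1$. Also, $W_i^+$ is the sum of $W_i$ and $C_i$ modulo $2$. So the counter increases by one, modulo $2^{hM}$, when $Z^+=0$, and it is unchanged when $Z^+=1$.

Consider a round $c$ such that no earlier round is accepting. The counter then holds $c$ modulo $2^{hM}$. If $2^{pM}$ does not divide $c$, then $\sum_{i<p}\langle W_i\rangle\ge1$. Both comparators are then zero, since $r+|\Psi|<\gamma_l$.

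Suppose that $2^{pM}$ divides $c$. By Lemma \ref{l:clock}(c), the error at a comparator comes only from that comparator. Two of its instants which are $f$ rounds apart differ by $\phi_l(v,0)+fP_l$, with $v\in\Omega-\Omega$. By Lemma \ref{l:geom}, level $l+1$ vanishes at this delay unless $1\le f<B_{l+1}$. Since $B_{l+1}\le2^{pM}$, the comparator was zero in each such round $c-f$. So level $l+1$ contributes nothing, and
\begin{equation}\label{eq:comp}
G_b=\one\bigl[r-\Psi-\tfrac34b\,\eta_l-e^{(b)}\bigr],\qquad0\le e^{(b)}\le\omega_{l+2}\le\eta_l/4 .
\end{equation}
If this round is accepting, (\ref{eq:comp}) gives $0\le r-\Psi(t)<\eta_l$ for every $t$. By (\ref{eq:psi}), $\Psi$ is then constant.

It remains to show that some round is accepting. Write $\lfloor2r/\eta_l\rfloor=2D+b'$ with $b'\in\{0,1\}$. Then $0\le D<2^{q_l}$. By Lemma \ref{l:code}, some content of the counter has
\[
W_0=\dots=W_{p-1}=0,\qquad\langle W_p\rangle=b',\qquad A*V=D .
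\]
For this content, $\eta_l/4\le r-\Psi<3\eta_l/4$. Unless an earlier round is accepting, the counter reaches this content, and (\ref{eq:comp}) shows that it is accepted.\fin

\pf{Lemma \ref{l:next}}
The first assertion follows from the description of the flag and the counter in the preceding proof. Put
\[
\tau_l=\tau_{l-1}+(c^*B_l+12+40R\rho_N)P_{l-1}.
\]
Then $F_l$ is the union of the free frames, and its instants before $\tau_l$ are those of the rounds $c<c^*$. In negative rounds, $x$ vanishes there by $(H_{l-1})$. For $0\le c<c^*$, it vanishes by (\ref{eq:free}), because
\[
r-\Psi-\gamma_l+\Lambda_{l+1}-e_\nu\le-\gamma_l/4 .
\]

Now let $n\in F_l$ with $n\ge\tau_l$. The instants outside $F_{l-1}$ contribute $\theta-\Lambda_l-r$ to $u(n)$. By Lemma \ref{l:clock}(c), the instants of $F_{l-1}\setminus F_l$ contribute only through level $l$. Since $a^{(l)}$ vanishes on $J_l$, they supply the whole sum over $f$ in (\ref{eq:field}), namely $\Lambda_l+\Psi-\Lambda_{l+1}$. The total is $\theta-\Lambda_{l+1}-(r-\Psi)$. By Lemma \ref{l:search}, $r-\Psi\in[0,\eta_l)$.\fin

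\pf{Theorem \ref{th:neg}}
Take the coefficients (\ref{eq:coef}) and $I=[\Lambda_{l_0},\Lambda_{l_0}+1)$. Let $\theta\in I$. By Lemma \ref{l:next}, property $(H_l)$ holds for all $l$.

Suppose that $x$ eventually has period $m\ge1$. Choose $l$ with $R=2^{l(l+1)}\ge m$. Frame $5m$ of level $l$ is idle, since it lies between the last clock frame and the first track. By Lemma \ref{l:clock}(a), for all $c\ge0$,
\[
x(\tau_{l-1}+cP_l)=1,\qquad x(\tau_{l-1}+cP_l+5mP_{l-1})=0 .
\]
This contradicts the period $m$. By Lemma \ref{l:regular}, $\theta$ is critical.

Finally, $(H_l)$ gives $u(\tau_l)=\theta-\Lambda_{l+1}-r_l$. So $x(\tau_l)=1$ and $u(\tau_l)\to\theta$. Since $u(n)\le\theta$ whenever $x(n)=1$, the formula for $\theta$ follows.\fin

\pf{Proposition \ref{p:crowded}}
{\it First part: a cube of instants.} We use the argument of Szemer\'edi's cube lemma \cite{Sz}. Let $\theta$ be $L$-crowded. Fix a word $w_\theta$ as in the definition, and let $T_0$ be the corresponding set of values of $n$.

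A set $T\subset[L,2L)$ with $|T|\ge4K+2$ has at least $\binom{|T|}2-K|T|\ge|T|^2/4$ pairs whose positive difference avoids $K$ given values. We can therefore choose, one after another, distinct positive integers $g_1,\dots,g_K$ such that the sets $T_i=T_{i-1}\cap(T_{i-1}-g_i)$ satisfy $|T_i|\ge|T_{i-1}|^2/(4L)$. Indeed, this recursion keeps
\[
|T_i|\ge4L(4\log L)^{-2^i}\ge\sqrt L\qquad(i\le K),
\]
because $2^K\le(\log L)^{0.7}$. Add $\sum g_i$ to an element of $T_K$, and call the result $n^*$. Then $n^*-\sum_{i\in I}g_i\in T_0$ for every $I\subset\{1,\dots,K\}$. In particular, $\sum g_i<L$.

There are at most $L^{K+1}$ possible tuples $(n^*,g_1,\dots,g_K)$. Fix one. Let $\Theta$ be a set of $L$-crowded thresholds having this tuple, with mutual distances at least $2^{K+3}\varepsilon_L$. It suffices to prove that $\log|\Theta|=O(L\log^2K/\sqrt K)$.

\medskip\noindent
{\it Second part: an injection.} Identify a word $w$ with the polynomial $\sum w(n)z^n$. For a polynomial $f$, let $\ell(f)$ be the coefficient of $z^{n^*}$ in $f(z)\sum_{j\le L}a_jz^j$. Put $f_0=1$ and $f_i=\prod_{m\le i}(1-z^{g_m})$.

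If $s$ is the sum of a subset of the $g_i$, then $\ell(z^sw_\theta)=u_L(w_\theta,n^*-s)$ is within $2\varepsilon_L$ of $\theta$. For $i<j$, the polynomial $f_j/f_i$ is a signed sum of $2^{j-i}$ such monomials $z^s$, and the signs add up to zero. Hence
\[
|\ell(w_\theta)-\theta|\le2\varepsilon_L,\qquad|\ell(w_\theta f_j/f_i)|\le2^{j-i+1}\varepsilon_L .
\]
We claim that the map
\[
(\theta_0,\dots,\theta_K)\longmapsto W=\sum_{i=0}^Kf_i\,w_{\theta_i}
\]
is injective on $\Theta^{K+1}$. Suppose that two tuples have the same image and first differ at index $i$. Subtract the two sums, divide by $f_i$ and apply $\ell$. This gives $|\theta_i-\theta_i'|\le4\varepsilon_L\sum_{m=0}^K2^m<2^{K+3}\varepsilon_L$, a contradiction.

\medskip\noindent
{\it Third part: counting the images.} Each $W$ is an integer polynomial of degree less than $L'=3L$. On the unit circle, put $\Phi=\max_{0\le i\le K}|f_i|\ge1$, and let $\mathcal M=\int_0^1\log\Phi(e^{2\pi iy})\,dy$. By averaging over rotations, there are $L'$ equally spaced points $\zeta$ on the circle with $\sum_\zeta\log\Phi(\zeta)\le L'\mathcal M$.

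On the complex polynomials of degree less than $L'$, define a norm by
\[
\|f\|_*^2=\frac1{L'}\sum_\zeta\frac{|f(\zeta)|^2}{\Phi(\zeta)^2}.
\]
Let $\|\cdot\|_2$ be the Euclidean norm of the coefficients. Parseval's identity gives $\|f\|_*\le\|f\|_2$ and $\|f_iw_\theta\|_*\le\|w_\theta\|_2\le\sqrt{L'}$.

The open unit cubes of $\mathbb C^{L'}=\mathbb R^{2L'}$ centered at the images $W$ are disjoint. They lie in the ellipsoid $\|f\|_*\le(K+2)\sqrt{L'}$. Comparing volumes, we get
\begin{equation}\label{eq:vol}
|\Theta|^{K+1}\le\frac{\bigl(\pi(K+2)^2L'\bigr)^{L'}}{L'!}\prod_\zeta\Phi(\zeta)^2\le\bigl(\pi e(K+2)^2e^{2\mathcal M}\bigr)^{L'}.
\end{equation}

\medskip\noindent
{\it Fourth part: the size of $\mathcal M$.} In $L^2[0,1]$, we have
\[
\log|1-e^{2\pi igy}|=-\sum_{n\ge1}\frac{\cos(2\pi ngy)}n .
\]
For a set $I$ of $m$ indices, let $\sigma_I$ be the sum of these functions over $g=g_i$, $i\in I$. For each $n\le m$, the $m$ cosines are orthogonal, because the $g_i$ are distinct. For each $i$, the terms with $n>m$ have a sum of norm at most $m^{-1/2}$. Hence $\|\sigma_I\|_{L^2}\le\sqrt m\,(2+\log m)$.

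We finish with the dyadic argument of Rademacher and Menshov. Each segment $\{1,\dots,i\}$ is a disjoint union of dyadic intervals, at most one of each length. Therefore, almost everywhere,
\[
\log\Phi\le\sum_{m=1,2,4,\dots}\Bigl(\sum_{|I|=m}\sigma_I^2\Bigr)^{1/2},
\]
where $I$ runs over the dyadic intervals contained in $\{1,\dots,K\}$. There are at most $K/m$ of length $m$. The Cauchy--Schwarz inequality gives $\mathcal M\le(1+\log_2K)(2+\log K)\sqrt K$. Inserting this in (\ref{eq:vol}) proves the bound on $|\Theta|$.\fin

\pf{Proposition \ref{p:sparse}}
Call this set $E'$, and let $L\ge L_0$ run over the powers of $2$. Consider a closed interval $I$ of length $\varepsilon_L$, and count the words of length $2L$ which occur in weak orbits at thresholds in $I\cap E'$. Let $b_L$ be the maximum of this number over $I$. We may assume that $E'$ is nonempty.

Let $L>L_0$, and fix $\theta_0\in I\cap E'$. There are at most $b_{L/2}$ choices for the first half of such a word $w$. For $n\ge L$, the true sum $u(n)$ is within $\varepsilon_L$ of $u_L(w,n)$, and the true threshold is within $\varepsilon_L$ of $\theta_0$. So $w(n)$ is forced by the preceding letters unless $|u_L(w,n)-\theta_0|\le2\varepsilon_L$. Since $\theta_0$ is not $L$-crowded, this happens fewer than $L/\log L$ times along any word. Thus
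\[
b_L\le2^{L/\log L}\,b_{L/2},\qquad\text{and so}\qquad\log b_L=O(L/\log L).
\]

Let $c_L$ be the least number of closed intervals of length $\varepsilon_L$ which cover $E'$. Each $\theta\in I\cap E'$ equals $u(0)$ for a weak orbit at $\theta$. It is therefore within $\varepsilon_{2L}$ of $\sum_{j\le2L}a_jx(-j)$, which is one of at most $b_L$ numbers. Hence $c_{2L}\le2b_Lc_L$, and
\[
\log c_L=O(L/\log L)=o\bigl(\log(1/\varepsilon_L)\bigr).
\]
So $c_L\varepsilon_L^s\to0$ for every $s>0$.\fin

\pf{Theorem \ref{th:pos}}
Since $\beta'<1/2$, Proposition \ref{p:crowded} covers the $L$-crowded thresholds by $\varepsilon_L^{-o(1)}$ intervals of length $\varepsilon_L^{1-o(1)}$. For each $s>0$, the $s$-th powers of these lengths have a finite sum over all large powers of two $L$. So the thresholds which are $L$-crowded for infinitely many such $L$ form a set of Hausdorff dimension zero. Every other critical threshold lies in one of the countably many sets of Proposition \ref{p:sparse}. Hence $E$ has Hausdorff dimension zero.

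The first item now follows from Lemma \ref{l:regular}. For the second, fix a history and let $\theta\notin E$. The proof of Lemma \ref{l:regular} shows that, for thresholds near $\theta$, the sequence is eventually periodic and is determined by $x(0),\dots,x(n_0)$. These terms can change only when the threshold meets one of the finitely many possible values of $u(0),\dots,u(n_0)$. Thus, outside $E$ and a countable set, the sequence is eventually periodic and locally constant in the threshold.\fin

\end{document}
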